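# Finite-Dimensional Convergence Rate and Exact Critical Noise Strength of the $(\mu/\mu_w,\lambda)$-ES under Two Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the sphere with multiplicative noise, the convergence rate of the scale-invariant $(\mu/\mu_w,\lambda)$-ES is known in the limit of infinite dimension, under an integrability hypothesis. The limit is the same for log-normal noise and for its first-order approximation. We replace it by an unconditional estimate in finite dimension $d$, valid for every step-size, every noise strength and population sizes up to exponential in $d$. The estimate separates the two models. For standard weights it determines exactly the noise strength from which on every step-size leads to divergence, once $d\ge C\ln\lambda$ in the log-normal model and $d\ge C\sqrt{\mu_w}\ln\lambda$ in the first-order model. We also show that log-normal noise of arbitrary strength can be tolerated if and only if $d\le2$.

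**Keywords:** Evolution Strategy · Multiplicative Noise · Linear Convergence · Critical Noise Strength.

## 1 Introduction

Noise affects an evolution strategy (ES) only by reordering its candidate solutions. If the noise is proportional to the function value, this effect need not worsen near the optimum, and linear convergence remains possible. One then wants to know how fast the algorithm converges, and up to which noise level. On the sphere in dimension $d$, two natural models are

$$\|x\|^2\exp\Big(\frac{\sigma_\varepsilon}{d}\xi\Big)\quad\text{(log-normal)},\qquad \|x\|^2\Big(1+\frac{\sigma_\varepsilon}{d}\xi\Big)\quad\text{(first-order)},\tag{1}$$

where $\xi$ is standard normal and $\sigma_\varepsilon>0$ is the noise strength.

Jungeilges, Chotard and Auger [12] compare these models for the $(\mu/\mu_w,\lambda)$-ES whose step-size is $\sigma$ times the distance to the optimum. Let $G(\sigma)$ be its convergence rate, with negative values meaning convergence. Their main theorem states that, for fixed parameters and under a uniform integrability assumption, both models satisfy

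$$\lim_{d\to\infty}d\,G\Big(\frac\sigma d\Big)=\frac{\sigma^2}{2}\sum_i w_i^2+\frac{2\sigma^2}{\sqrt{4\sigma^2+\sigma_\varepsilon^2}}\sum_i w_i\,\mathbb E(\mathcal N^{i:\lambda}),\tag{2}$$

where $\mathcal N^{i:\lambda}$ is the $i$-th smallest of $\lambda$ independent standard normal variables. Their simulations show that the models differ considerably in finite dimension. They ask whether the *convergence window* $\{\sigma:G(\sigma)<0\}$ is nonempty for every finite noise strength. The pointwise limit (2) cannot decide this in any given dimension.

Formula (2) goes back to Arnold and Beyer [3] and, for weighted recombination, to Arnold [2]. Dimension-dependent refinements were derived by Beyer [6, Eq. (6.54)] without noise and by Arnold and Beyer [4] with noise; see also [14]. They rest on approximations whose errors are not rigorously bounded. Without noise, the limit was proved by Jebalia and Auger [10], and Akimoto, Auger and Hansen [1] proved finite-dimensional error bounds for the quality gain on convex quadratic functions. Convergence and divergence of the $(1+1)$-ES under multiplicative noise are treated in [11].

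We strengthen (2) to a finite-dimensional estimate (Theorem 1). It needs no integrability assumption and is uniform in the step-size, the noise strength and the population size $\lambda\le e^{d/C}$. It gives (2) with error $O(1/d)$ and contains an explicit term that distinguishes the two models. Its error is small enough to yield the exact critical noise strength of each model in finite dimension (Theorem 2). For log-normal noise we answer the question of [12] in every dimension (Proposition 2).

Section 2 fixes the notation. Section 3 proves the estimate of the convergence rate, and Section 4 applies it to the convergence window. Section 5 compares the results with the simulations of [12].

## 2 The $(\mu/\mu_w,\lambda)$-ES and its Convergence Rate on the Noisy Sphere

Let $\lambda\ge2$ and let $w\in\mathbb R^\lambda\setminus\{0\}$ be the recombination weights, with $w_i=0$ for $i>\mu$. From $X_t\neq0$, the algorithm samples $X_t+\sigma\|X_t\|U^j$, $j=1,\dots,\lambda$, with independent $U^j\sim\mathcal N(0,I_d)$. It evaluates each candidate with independent noise. If the permutation $s$ sorts the noisy values increasingly, then

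$$X_{t+1}=X_t+\sigma\|X_t\|\sum_i w_iU^{s(i)}.$$

By invariance it suffices to study one step from $e_1=(1,0,\dots,0)$. Put $\tau=\sigma_\varepsilon/d$. A *sample* is a standard normal pair $(U,\xi)\in\mathbb R^d\times\mathbb R$, and we write $U=(U_1,U_\perp)$. Its noisy value is $F\eta$, where $F=\|e_1+\sigma U\|^2$. We treat both models together by setting

$$\eta=e^{\tau\xi},\ \ \iota=0\quad\text{(log-normal)},\qquad \eta=1+\tau\xi,\ \ \iota=1\quad\text{(first-order)}.$$

For a function $h$ of a sample, $h^j$ is its value on the $j$-th sample and $h^{(i)}=h^{s(i)}$. By the law of large numbers [12, Sect. 4], almost surely

$$\lim_{t\to\infty}\frac1t\ln\frac{\|X_t\|}{\|X_0\|}=G(\sigma):=\mathbb E\ln\Big\|e_1+\sigma\sum_iw_iU^{(i)}\Big\|.$$

The expectation is finite because the law of the ranked samples has density at most $\lambda!$ with respect to the Gaussian law.

Write $\langle h\rangle=\mathbb E(h\mid F\eta)$, and let $\mathcal F$ be the $\sigma$-field generated by the $\lambda$ noisy values. Since $s$ is $\mathcal F$-measurable, the ranked samples are independent given $\mathcal F$, and $\mathbb E(h^{(i)}\mid\mathcal F)=\langle h\rangle^{(i)}$. This is the classical description of concomitants of order statistics [7].

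The weights enter our formulas through

$$\mu_w=\Big(\sum_iw_i^2\Big)^{-1},\qquad c_w=-\sum_iw_i\mathbb E(\mathcal N^{i:\lambda}),\qquad q_w=\sum_iw_i\,\mathbb E\big((\mathcal N^{i:\lambda})^2-1\big).$$

We call them *standard* if $w_1\ge\dots\ge w_\mu>0$, $\sum_iw_i=1$ and $\mu\le\lambda/2$. To measure errors we use

$$\Lambda=\sqrt{\ln(e\lambda)},\qquad \|a\|_*=\sum_{i=1}^\lambda a_i^*\sqrt{\ln(e\lambda/i)},\qquad [h]=\sup_{1\le p\le16\Lambda^2}\frac{\|h\|_p}{\sqrt p}.$$

Here $a_1^*\ge\dots\ge a_\lambda^*$ are the sorted values $|a_i|$, and $\|\cdot\|_p$ is the $L^p$ norm. Note that $\sum|a_i|\le\|a\|_*\le\Lambda\sum|a_i|$ and $[\langle h\rangle]\le[h]$. The following bound is of a type familiar from work on sorted $\ell_1$ norms [5].

**Lemma 1.** *For every $a\in\mathbb R^\lambda$ and every random permutation $\pi$,*

$$\Big\|\sum_i|a_ih^{\pi(i)}|\Big\|_{16}\le5\|a\|_*[h],\qquad \big\|\max_j|h^j|\big\|_{16}\le2\|h\|_{16\Lambda^2}.$$

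*Proof.* The $i$-th largest $h_i^*$ of the $|h^j|$ satisfies $(h_i^*)^p\le\frac1i\sum_j|h^j|^p$. With $p=16\ln(e\lambda/i)$ this gives $\|h_i^*\|_{16}\le e^{1/16}\|h\|_p$. The case $i=1$ is the second claim. The first follows from $\sum_i|a_ih^{\pi(i)}|\le\sum_ia_i^*h_i^*$ and Minkowski's inequality. □

**Lemma 2.** *There is an absolute constant $C$ such that standard weights satisfy $\|w\|_*\le Cc_w$, $c_w\le C\Lambda$ and $0\le q_w\le C\Lambda c_w$.*

*Proof.* A standard $w$ is a nonnegative combination of vectors $(1,\dots,1,0,\dots,0)$ with $k\le\lambda/2$ ones, and $\|w\|_*$, $c_w$, $q_w$ are linear along this decomposition. Consider one such vector.

Jensen's inequality gives $\|w\|_*\le k\sqrt{\ln(e^2\lambda/k)}$. Form $k$ disjoint groups of $n=\lfloor\lambda/k\rfloor\ge2$ normal variables. The sum of the $k$ smallest variables is at most the sum of the group minima, so $c_w\ge k\,\mathbb E(\mathcal N^{n:n})\ge k\sqrt{\ln n}/C$. This proves the first bound.

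Let $\Phi$ be the normal distribution function and $g(z)=\lambda\Pr(\mathrm{Bin}(\lambda-1,\Phi(z))<k)$. Then $q_w=\mathbb E((\xi^2-1)g(\xi))=\mathbb E(\xi g'(\xi))$. The function $-g'$ is a positive multiple of $\Phi^{k-1}(1-\Phi)^{\lambda-k-1}\Phi'$, which is at least as large at $-z$ as at $z>0$. Hence $q_w\ge0$.

The two remaining bounds follow from Lemma 1 with $h=\xi$ and $h=\xi^2-1$. □

## 3 A Finite-Dimensional Estimate of the Convergence Rate for Both Models

The signal available to selection is $\chi=F/\mathbb E(F)-1$. Define

$$D=d\sigma^2,\qquad v=\frac{\sigma^2}{1+D},\qquad \omega^2=\operatorname{Var}(\chi)=2v\,\frac{2+D}{1+D},\qquad \gamma=\sqrt{\omega^2+\tau^2},$$

$$L=\frac{d-2}{2d}\ln\Big(1+\frac{D}{\mu_w}\Big),\qquad b=\frac1\gamma+\iota\Lambda,\qquad \delta=v\Lambda\Big(\Lambda+\frac1\gamma\Big).$$

For $d\ge\Lambda^2$ we have

$$v\le\frac1d,\qquad 2v\le\omega^2\le4v,\qquad \max(v\Lambda^2,v\Lambda b)\le\delta\le\frac{2\Lambda}{\sqrt d}.\tag{3}$$

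**Theorem 1.** *For every $K\ge1$ there is a constant $C$ with the following property. Let $\sum_i|w_i|\le K$ and $d\ge C\ln\lambda$. Then in both models, for all $\sigma>0$ and all $\sigma_\varepsilon>0$,*

$$\Big|G(\sigma)-\Big(L-\frac{2v}{\gamma}\,c_w+2\iota v\,q_w\Big)\Big|\le C\delta\,\big(L+vb\|w\|_*\big).\tag{4}$$

The term $L$ is the loss caused by mutation. The gain from selection is

$$\frac{2v}{\gamma}c_w=\frac{2\sigma^2c_w}{\sqrt{4\sigma^2+2d\sigma^4+\tau^2(1+d\sigma^2)^2}},$$

whose dependence on $d\sigma^4$ was anticipated by the approximations of [4, 6]. For standard weights and log-normal noise, Lemma 2 shows that the error in (4) is at most $C\sqrt{\ln\lambda/d}$ times the sum of loss and gain. The first-order model has the additional loss $2vq_w$, which is invisible in (2).

**Corollary 1.** *For fixed $\sigma$, $\lambda$ and arbitrary real weights, (2) holds in both models without further assumptions. The error is $O(1/d)$, uniformly in $\sigma_\varepsilon\in(0,\infty)$.*

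*Proof.* At step-size $\sigma/d$, the quantities $d^2v$, $d\gamma$ and $dL$ equal $\sigma^2$, $\sqrt{4\sigma^2+\sigma_\varepsilon^2}$ and $\sigma^2/(2\mu_w)$ up to factors $1+O(1/d)$. Moreover $b=O(d)$ and $\delta=O(1/d)$. All these estimates are uniform in $\sigma_\varepsilon$. Multiply (4) by $d$. □

In the rest of this section, $C$ and the constants in $O(\cdot)$ depend only on $K$, and $d/\Lambda^2$ is sufficiently large.

### 3.1 The Selected Samples: Exact Identities and their Consequences

We have $\chi=2\sigma U_1/(1+D)+v(\|U\|^2-d)$. For $1\le p\le d/8$,

$$\big\|\|U_\perp\|^2-d\big\|_p\le C\sqrt{dp},\quad \|\chi\|_p\le C\sqrt{vp},\quad \Big\|\frac d{\|U_\perp\|^2}\Big\|_p\le C,\quad \Big\|\frac1{1+\chi}\Big\|_p\le C.\tag{5}$$

The first three are standard Gaussian and chi-square moment bounds. For the last, $\|1/F\|_p\le1$ because $\|x\|^{-2p}$ is superharmonic, and $\|1/F\|_p\le C/D$ because $F\ge\sigma^2\|U_\perp\|^2$.

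From now on all exponents satisfy $p=O(\Lambda^2)$. Thus $\sqrt p\le C\Lambda$, and Hölder's inequality allows us to multiply a bounded number of estimates such as (5).

We avoid approximating the density of the noisy value. Instead we use Gaussian integration by parts, in the manner of Stein [16], conditionally on that value. Put

$$\ell=\ln F,\qquad \psi=\frac\xi\tau+\iota(\xi^2-1),\qquad \mathcal D=\frac{1+\iota\tau\xi}{\tau}\,\partial_\xi .$$

In both models $\mathcal D\eta=\eta$, and the adjoint of $\mathcal D$ under the law of $\xi$ is $g\mapsto\psi g-\mathcal Dg$. For $\phi\in C_c^\infty(\mathbb R)$ we therefore have $\nabla_U(\phi(F\eta))=\mathcal D(\phi(F\eta))\nabla_U\ell$. Integrating by parts in $U$ and then in $\xi$ shows that every polynomial vector field $V(U)$ satisfies

$$\langle U\cdot V-\operatorname{div}V\rangle=\langle\psi\,V\cdot\nabla\ell\rangle.\tag{6}$$

**Lemma 3.** *Let $m=\sigma\langle U_1\rangle$, $y=\langle U_1^2-1\rangle$, $W=\chi+\tau^2\psi$ and $\vartheta=(2v+\tau^2)/\gamma^2\le1$. Then*

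$$\langle\|U_\perp\|^2\rangle=(d-1)(1+m),\qquad m=\frac{2v}{\gamma^2}\langle W\rangle+\vartheta v(m-y).\tag{7}$$

*Moreover $[y]\le Cb\delta$ and $[m]\le Cvb$.*

*Proof.* For $j\ge2$, the field $V=U_j(\sigma U_je_1-(1+\sigma U_1)e_j)$ is orthogonal to $\nabla\ell$, and $U\cdot V-\operatorname{div}V=1+\sigma U_1-U_j^2$. Summing (6) over $j$ gives the first identity. Hence $\langle\|U\|^2-d\rangle=dm+(y-m)$.

The field $V=U+e_1/\sigma$ has $V\cdot\nabla\ell=2$, so $\langle\|U\|^2-d+U_1/\sigma\rangle=2\langle\psi\rangle$. It follows that

$$2\langle\psi\rangle=\frac mv+(y-m),\qquad \langle\chi\rangle=\frac{\omega^2}{2v}m+v(y-m).$$

Adding $\tau^2/2$ times the first equation to the second gives the second identity in (7).

Suppose $\tau\ge\omega$. Integrating by parts twice in $U_1$ and then in $\xi$ gives

$$y=\big\langle\psi\,\partial_1^2\ell+(\psi^2-\mathcal D\psi)(\partial_1\ell)^2\big\rangle.$$

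Both $|\partial_1^2\ell|$ and $(\partial_1\ell)^2$ are at most $4\sigma^2/F=4v/(1+\chi)$. Since $1/\tau\le\sqrt2/\gamma$, we have $\|\psi\|_p\le Cb\sqrt p$ and $\|\mathcal D\psi\|_p\le Cb^2p$. Thus $[y]\le Cv(b+\Lambda b^2)\le Cb\delta$.

If $\tau<\omega$, then $vb^2\ge1/8$, and the trivial bound $[y]\le C\Lambda$ gives the same conclusion.

Finally, $[W]\le C(\sqrt v+\tau+\iota\tau^2\Lambda)\le C\gamma^2b$. Solving (7) for $m$ gives $[m]\le Cvb$. □

The next lemma evaluates the mean of the radial step $A=\sigma\sum_iw_iU_1^{(i)}$.

**Lemma 4.** $\ \mathbb E(A)=-2vc_w/\gamma+2\iota vq_w+O(\delta vb\|w\|_*)$.

*Proof.* Put $\beta=v\Lambda\gamma^2b^2=v\Lambda(1+\iota\gamma\Lambda)^2$. By Lemmas 1 and 3 it suffices to prove

$$\sum_iw_i\mathbb E(W^{(i)})=-\gamma c_w+\iota\gamma^2q_w+O(\beta\|w\|_*).\tag{8}$$

*A Gaussian coupling.* We need a quantile coupling of a classical type [13], which we derive using Temme's change of variable [17]. Let

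$$k=\frac{d-1}2,\qquad x=\frac{\|U_\perp\|^2}{d-1},\qquad r=\operatorname{sign}(x-1)\sqrt{2(x-1-\ln x)}.$$

Then $x$ is a smooth function of $r\in\mathbb R$ with $|x-1-r|\le Cr^2$. The density of $r$ is proportional to $e^{-kr^2/2}\,r/(x-1)$. The logarithmic derivative of $r/(x-1)$ is $1/r-rx/(x-1)^2$. It extends continuously to $r=0$ and vanishes at $\pm\infty$, so it is bounded by an absolute constant $C_0$.

The law of $r$ thus lies between $\mathcal N(-C_0/k,1/k)$ and $\mathcal N(C_0/k,1/k)$ in the likelihood-ratio order, and hence in the stochastic order. Its standard normal quantile transform $\zeta$ satisfies $|r-\zeta/\sqrt k|\le C_0/k$. Therefore

$$\big|\|U_\perp\|^2-d-\sqrt{2d}\,\zeta\big|\le C(1+\zeta^2).$$

Define $N$ by $\gamma N=2\sigma U_1/(1+D)+v\sqrt{2d}\,\zeta+\tau\xi$. Then $N$ is standard normal and

$$\|\chi+\tau\xi-\gamma N\|_p\le Cvp.\tag{9}$$

*Interpolation of order statistics.* Let $Y_\theta=Y_0+\theta h$, $0\le\theta\le1$, be functions of a sample, and let $\Pi$ be a polynomial. The order statistic $Y_\theta^{i:\lambda}$ is piecewise affine in $\theta$, and its slope is the value of $h$ on the sample that $Y_\theta$ ranks $i$-th. We integrate in $\theta$, condition on $(Y_\theta^j)_j$ and apply Lemma 1. This gives

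$$\Big|\sum_iw_i\mathbb E\big(\Pi(Y_1^{i:\lambda})-\Pi(Y_0^{i:\lambda})\big)\Big|\le5\|w\|_*\sup_\theta\big[\Pi'(Y_\theta)\,\mathbb E(h\mid Y_\theta)\big].\tag{10}$$

*The log-normal model.* The samples are ranked by $Y=\ln(1+\chi)+\tau\xi$, and $0\le W-Y\le\chi^2/(1+\chi)$. By (5) and (9), both $[W-Y]$ and $[Y-\gamma N]$ are at most $Cv\Lambda$. Lemma 1 and (10) with $\Pi(z)=z$ give (8).

*The first-order model.* Let $Y_\theta=\chi+\tau\xi(1+\theta\chi)$ and $\Pi(z)=z+z^2-\tau^2$. The samples are ranked by $Y_1=F\eta/(1+D)-1$. Expanding the square shows that

$$W=\Pi(Y_1)-\tau\xi(1+2\eta)\chi-\chi^2\eta^2.\tag{11}$$

The field $V=(2\sigma e_1+\sigma^2U)/(1+D)$ satisfies $U\cdot V-\operatorname{div}V=\chi$. Put

$$\kappa=V\cdot\nabla\chi=\frac{2\sigma^2(2e_1+\sigma U)\cdot(e_1+\sigma U)}{(1+D)^2},\qquad\text{so that}\quad\|\kappa\|_p\le Cv.$$

We have $\nabla_UY_\theta=(1+\theta\tau\xi)\nabla\chi$ and $\partial_\xi Y_\theta=\tau(1+\theta\chi)$. For a polynomial $g(\xi)$, set $\tilde g=(1+\theta\tau\xi)g$. Integrating by parts in $U$ and then in $\xi$ against a test function of $Y_\theta$ gives

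$$\mathbb E(\tau g\chi\mid Y_\theta)=\mathbb E\Big(\frac{\kappa\,(\xi\tilde g-\tilde g')}{1+\theta\chi}\,\Big|\,Y_\theta\Big).$$

The denominator is at least $\min(1,1+\chi)$, so (5) applies. The $L^p$ norm of the right-hand side is at most $Cvp(1+\tau\Lambda)$ for $g=\xi$, and at most $Cvp(1+\tau\Lambda)^2$ for $g=\xi(1+2\eta)$.

The second bound, together with $\|\chi^2\eta^2\|_p\le Cvp(1+\tau\Lambda)^2$ and (11), gives $[\langle W\rangle-\Pi(Y_1)]\le C\beta$. So we may replace $W^{(i)}$ by $\Pi(Y_1^{i:\lambda})$ in (8).

On the segments from $Y_1$ to $Y_0$ and from $Y_0$ to $\gamma N$, the $L^p$ norm of $\Pi'$ is at most $C(1+\gamma\Lambda)$. We apply (10) to the first segment with the bound for $g=\xi$, and to the second with (9). This replaces $Y_1$ by $\gamma N$ with an error $O(\beta\|w\|_*)$. Finally,

$$\sum_iw_i\mathbb E\,\Pi(\gamma\mathcal N^{i:\lambda})=-\gamma c_w+\gamma^2q_w+\omega^2\sum_iw_i,$$

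and $\omega^2\le4\beta$. This proves (8). □

### 3.2 From the Radial Step to the Convergence Rate

*Proof of Theorem 1.* Set

$$u=\frac{\sigma^2}{\mu_w},\qquad S_0=1+du,\qquad \bar u=\frac u{S_0},\qquad M=vb\|w\|_*,\qquad \mathcal E=\delta(d\bar u+M).$$

Then $\bar u\le K^2v$, $M\le K\delta$ and $\mathcal E\le C$. Writing $w^2=(w_i^2)_i$, we obtain from (3)

$$\Lambda\sqrt d\,\bar u+M\le C\sqrt{\mathcal E},\qquad Dvb\|w^2\|_*\le\delta du\le S_0\mathcal E.\tag{12}$$

Let $B=\sigma\sum_iw_iU_\perp^{(i)}$ and

$$S=(1+A)^2+\|B\|^2,\qquad R=A^2+\|B\|^2-du,\qquad T=\frac S{S_0}-1=\frac{2A+R}{S_0}.$$

Then $2G(\sigma)=\ln S_0+\mathbb E\ln(1+T)$. We expand the logarithm to third order.

*Step 1: size of the fluctuations.* We have $|\mathbb E(A\mid\mathcal F)|\le\alpha:=\sum_i|w_im^{(i)}|$, and $\|\alpha\|_{16}\le CM$ by Lemmas 1 and 3. Given $\mathcal F$, the terms of $A$ are independent. Symmetrization and Khintchine's inequality give

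$$\|A-\mathbb E(A\mid\mathcal F)\|_{16}\le C\sqrt u\,\big\|\max_j|U_1^j|\big\|_{16}\le C\Lambda\sqrt u.\tag{13}$$

Hence $\|A\|_{16}^2\le C(\Lambda^2u+M^2)$.

Write $B=\sum_ia_i\Theta_i$ with $a_i=\sigma w_i\|U_\perp^{(i)}\|$. The ranking does not depend on the directions of the $U_\perp^j$. Given $a$, the $\Theta_i$ are therefore independent and uniform on the unit sphere of $\mathbb R^{d-1}$. By (5) and Lemma 1, $\|\sum_ia_i^2-du\|_8\le C\Lambda\sqrt d\,u$.

Given $a$, the $L^8$ norm of $\sum_{i\ne j}a_ia_j\Theta_i\cdot\Theta_j$ is at most $C\sum_ia_i^2/\sqrt d$. Indeed, by Jensen's inequality this norm can only increase when $\Theta_i$ is replaced by $Z_i/\mathbb E\|Z_i\|$, with independent $Z_i\sim\mathcal N(0,I_{d-1})$. The resulting Gaussian polynomial of degree two has $L^2$ norm at most $C\sum_i a_i^2/\sqrt d$, and its $L^8$ and $L^2$ norms are equivalent up to an absolute constant [9, Ch. 5].

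With (12) we conclude that

$$\|A^2\|_8+\|R\|_8\le CS_0\sqrt{\mathcal E},\qquad \|T\|_8\le C\mathcal E^{1/4}.\tag{14}$$

*Step 2: the singularity of the logarithm.* We claim that $\mathbb E\big((S_0/S)^{1/2}\big)\le C$. For a smooth field $V$ on $\mathbb R^{d-1}$, the divergence theorem on the sphere reads

$$(d-2)\,\mathbb E(V(\Theta)\cdot\Theta)=\mathbb E\operatorname{tr}\big((I-\Theta\Theta^{\mathsf T})\nabla V(\Theta)\big).$$

Apply it in the variable $\Theta_i$ to $V=a_iB/(\|B\|^2+\epsilon)$. The trace is at least $(d-4)a_i^2/(\|B\|^2+\epsilon)$. Summing over $i$ and letting $\epsilon\downarrow0$ gives

$$\mathbb E(\|B\|^{-2}\mid a)\le\frac{d-2}{(d-4)\sum_ia_i^2}.$$

Since $\sum_ia_i^2\ge u\min_j\|U_\perp^j\|^2$, Lemma 1 and (5) give $\mathbb E\|B\|^{-2}\le C/(du)$. This proves the claim if $du\ge1$.

If $du<1$, then $S_0\le2$ and

$$\mathbb E(S^{-1/2})\le2+\big(\mathbb E\|B\|^{-2}\cdot\Pr(|A|>1/2)\big)^{1/2}.$$

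It remains to show that $\Pr(|A|>1/2)\le Cdu$. By (13) and Chebyshev's inequality, we only need to bound $\Pr(\alpha>1/4)$. Take $p=4\Lambda^2$. Then $\|m\|_p\le C\delta\le1/(4eK)$, and also $\|m\|_p\le\sigma\|U_1\|_p\le C\sigma\Lambda$. Since $\alpha\le\min(K,\sqrt{\lambda/\mu_w})\max_j|m^j|$,

$$\Pr(\alpha>1/4)\le\mathbb E\big((4\alpha)^p\big)\le\frac{16\lambda^2}{\mu_w}(4K)^{p-2}\|m\|_p^p\le\frac{16}{\mu_w}\|m\|_p^2\le C\Lambda^2u.$$

The claim follows.

For all $T>-1$,

$$|\ln(1+T)-T+T^2/2-T^3/3|\le CT^4\big(1+(1+T)^{-1/4}\big).$$

By the Cauchy–Schwarz inequality, (14) and the claim,

$$2G(\sigma)=\ln S_0+\mathbb E(T)-\tfrac12\mathbb E(T^2)+\tfrac13\mathbb E(T^3)+O(\mathcal E).\tag{15}$$

*Step 3: second moments.* Conditional independence gives

$$|\mathbb E(A^2\mid\mathcal F)-u|\le\alpha^2+\sigma^2\sum_iw_i^2|y^{(i)}|.$$

By Lemmas 1 and 3 and (12), the last term has expectation at most $C\delta(1+D)vb\|w^2\|_*\le CS_0\mathcal E$. By (7),

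$$\mathbb E\|B\|^2-(d-1)u=(d-1)\sigma^2\sum_iw_i^2\mathbb E(m^{(i)})=O(Dvb\|w^2\|_*).$$

Therefore

$$\mathbb E(A^2)=u+O(S_0\mathcal E),\qquad \mathbb E(R)=O(S_0\mathcal E).\tag{16}$$

*Step 4: third moments.* We show that

$$\mathbb E(A\Gamma)=O(S_0^2\mathcal E)\qquad\text{for }\Gamma\in\{A^2,R\}.\tag{17}$$

By (14), this holds whenever $\|A\|_2^2\le CS_0\mathcal E$, which covers two cases. If $D\ge1$, then $dv\ge1/2$, so $\Lambda^2u\le2S_0\mathcal E$ and Step 1 applies. If $D<1$ and $\tau<\omega$, then $\sigma\le\sqrt{2v}\le4vb$, and Lemma 1 gives $\|A\|_2\le C\sigma\|w\|_*\le CM$.

Now let $D<1$ and $\tau\ge\omega$. Given $\mathcal F$ and the other ranked samples, $\Gamma$ is a polynomial in $U^{(i)}$ with $\partial_1\Gamma=2\sigma w_iA$. Identity (6) with $V=\Gamma e_1$ yields

$$\mathbb E(A\Gamma)=2u\,\mathbb E(A)+\mathbb E\Big(\Gamma\sum_iw_i(\sigma\psi\,\partial_1\ell)^{(i)}\Big).$$

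The bounds in the proof of Lemma 3 give $[\sigma\psi\,\partial_1\ell]\le C\sigma\sqrt v\,b\le Cvb$. So the sum has $L^2$ norm at most $CM$, and also $|\mathbb E(A)|\le CM$. Now (12) and (14) give (17).

*Step 5: conclusion.* We have $|\mathbb E(A)|(1-1/S_0)\le C\delta d\bar u\le C\mathcal E$. With (14), (16) and (17), this gives

$$\mathbb E(T)=2\mathbb E(A)+O(\mathcal E),\qquad \mathbb E(T^2)=\frac{4u}{S_0^2}+O(\mathcal E),\qquad \mathbb E(T^3)=O(\mathcal E).$$

By (15),

$$G(\sigma)=\frac12\ln S_0-\frac u{S_0^2}+\mathbb E(A)+O(\mathcal E).$$

From $d\bar u\le\ln S_0\le du$ we get $d\bar u\le CL$ and

$$0\le\frac{\ln S_0}d-\frac u{S_0^2}\le\frac{\ln S_0}{d}\big(1-S_0^{-2}\big)\le2\bar u\ln S_0\le C\delta L.$$

Thus $G(\sigma)=L+\mathbb E(A)+O(\delta(L+M))$, and Lemma 4 completes the proof. □

## 4 When the Convergence Window Closes: The Critical Noise Strength

We first determine the behavior of $G$ at small step-sizes, which can be done in every dimension. Theorem 1 will then show that no larger step-size succeeds where the small ones fail.

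**Proposition 1.** *For all $d\ge1$, $\sigma_\varepsilon>0$ and all weights,*

$$\lim_{\sigma\to0}\frac{G(\sigma)}{2\sigma^2}=\frac{d-2}{4\mu_w}+\iota q_w-\frac{c_w}\tau.$$

*Proof.* For $z\in(\mathbb R^d)^\lambda$ let $F_i=\|e_1+z^i\|^2$ and

$$h(z)=\ln\Big\|e_1+\sum_iw_iz^i\Big\|,\qquad H(z)=\lambda!\,\Pr(F_1\eta^1<\dots<F_\lambda\eta^\lambda).$$

Then $G(\sigma)=\mathbb E\big((hH)(\sigma U^1,\dots,\sigma U^\lambda)\big)$. The function $H$ is an integral of a product of normal or log-normal densities over a fixed cone. It is bounded, smooth near $0$, and $H(0)=1$.

The derivative of the log-density of $F\eta$ with respect to the parameter $\ln F$ is $\psi(\xi)$. Hence $\nabla_{z^i}H(0)=2\mathbb E(\psi(\mathcal N^{i:\lambda}))e_1$. Also $h(0)=0$, $\nabla_{z^i}h(0)=w_ie_1$ and $\Delta h(0)=(d-2)/\mu_w$. So

$$\Delta(hH)(0)=\frac{d-2}{\mu_w}+4\Big(\iota q_w-\frac{c_w}\tau\Big).$$

The second moment of $h(\sigma U^1,\dots,\sigma U^\lambda)$ is at most polynomial in $1/\sigma$. By the Cauchy–Schwarz inequality, the complement of a fixed neighborhood of $0$ therefore contributes an exponentially small amount to $G(\sigma)$. Taylor's formula gives $G(\sigma)=\frac{\sigma^2}2\Delta(hH)(0)+o(\sigma^2)$. □

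**Theorem 2.** *There is an absolute constant $C$ with the following property. Let the weights be standard, let $d\ge3$, and define*

$$\sigma_\varepsilon^*=\frac{4d\,\mu_wc_w}{d-2}\quad\text{(log-normal)},\qquad \sigma_\varepsilon^*=\frac{4d\,\mu_wc_w}{d-2+4\mu_wq_w}\quad\text{(first-order)}.\tag{18}$$

*(a) If $\sigma_\varepsilon<\sigma_\varepsilon^*$, then $G(\sigma)<0$ for all sufficiently small $\sigma>0$.*

*(b) Let $d\ge C\ln\lambda$ in the log-normal model and $d\ge C\sqrt{\mu_w}\ln\lambda$ in the first-order model. If $\sigma_\varepsilon\ge\sigma_\varepsilon^*$, then $G(\sigma)>0$ for all $\sigma>0$.*

*(c) In the first-order model with only $d\ge C\ln\lambda$, we have $G(\sigma)>0$ for all $\sigma>0$ if $1/\sigma_\varepsilon\le1/\sigma_\varepsilon^*-C(\ln\lambda)^{3/2}/d^2$.*

*Proof.* Part (a) follows from Proposition 1. For (b) and (c), put

$$x=\frac{d-2}{4\mu_w},\qquad q=\iota q_w,\qquad g=x+q-\frac{c_w}\tau=dc_w\Big(\frac1{\sigma_\varepsilon^*}-\frac1{\sigma_\varepsilon}\Big)\ge0.$$

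Let $\rho=\omega/\gamma$ and $z=\rho^2+dv$. We show that the main term of (4) is at least $Lz/4$ and that the error is smaller.

Since $\tau/\gamma=\sqrt{1-\rho^2}\le1-\rho^2/2$ and $q\ge0$,

$$\frac{c_w}\gamma-q\le(x+q-g)\Big(1-\frac{\rho^2}2\Big)-q\le x\Big(1-\frac{\rho^2}2\Big)-\frac g2.$$

Since $\mu_w\ge1$, concavity of the logarithm gives

$$L\ge\frac{2x}d\ln(1+D)=-\frac{2x}d\ln(1-dv)\ge\frac{2vx}{1-dv/2}.\tag{19}$$

Moreover $(1-\rho^2/2)(1-dv/2)\le1-z/4$. Theorem 1 and Lemma 2 now give

$$G(\sigma)\ge\frac{Lz}4+vg-C_1\delta(L+vbc_w),\tag{20}$$

where $C_1,C_2,\dots$ denote absolute constants. The factor $\delta$ is small compared with $z$, because

$$\delta\le\frac{\Lambda^2}d\,dv+\frac\Lambda{\sqrt d}\,\rho\sqrt{dv}\le\frac{2\Lambda}{\sqrt d}\,z.$$

For $d/\Lambda^2$ large we thus have $C_1\delta\le z/24$. If $bc_w\le4x$, then $vbc_w\le2L$ by (19), and (20) gives $G(\sigma)\ge Lz/8>0$.

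In the log-normal model, $bc_w\le c_w/\tau\le x$, and the proof is complete.

In the first-order model, choose $C_2\ge1$ with $q_w\le C_2\Lambda c_w$. If $1/\gamma\ge2C_2\Lambda$, then $x\ge c_w/\gamma-q\ge c_w/(2\gamma)$ and $b\le2/\gamma$, so again $bc_w\le4x$. Otherwise $b=O(\Lambda)$ and $\delta=O(v\Lambda^2)$, so (20) gives

$$G(\sigma)\ge\frac{Lz}8+vg-C_3v^2\Lambda^3c_w.$$

By (19), $dv\le z$ and $c_w=O(\Lambda)$, the last term is at most $C_4Lz\,\Lambda^4\mu_w/d^2$. Under the assumption of (b), this is less than $Lz/8$. The same term is also at most $C_3v\Lambda^3c_w/d$, which is at most $vg$ under the assumption of (c). □

For fixed weights, both values in (18) tend to $4\mu_wc_w$, the threshold suggested by (2) and by [2, 3]. In finite dimension they can be far apart. Take equal weights with $\mu/\lambda\to p\in(0,1/2)$. The log-normal threshold grows linearly in $\mu$. The first-order threshold stays below $dc_w/q_w$, and $c_w/q_w\to1/|\Phi^{-1}(p)|$. Within the range of Theorem 2, enlarging the population far beyond $d$ therefore keeps increasing the tolerable noise strength under log-normal noise, while it saturates under first-order noise.

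### 4.1 Log-Normal Noise in Every Dimension

For log-normal noise, a different argument gives a fully explicit divergence criterion with no relation between $d$ and $\lambda$. It bounds the bias of a selection by its mutual information with the data, as in Russo and Zou [15].

**Proposition 2.** *Consider the log-normal model with arbitrary real weights. If $d\le2$ and $c_w>0$, the convergence window is nonempty for every $\sigma_\varepsilon$. If $d\ge3$ and*

$$\sigma_\varepsilon>\frac{4d}{d-2}\sqrt{k_d\,\lambda\max(1,\mu_w)},\qquad k_3=3,\quad k_d=1\ \ (d\ge4),\tag{21}$$

*then $G(\sigma)>0$ for all $\sigma>0$.*

*Proof.* The first claim follows from Proposition 1. Let $d\ge3$, and put

$$\nu=\frac{d-2}2,\qquad r_t=\|e_1+\sqrt t\,U\|,\qquad J(t)=\mathbb E(r_t^{-2}),\qquad Z(t)=\mathbb E(r_t^{-\nu}).$$

Let $I$ be the relative entropy of the law of $(U^{(i)})_i$ with respect to the standard Gaussian law. By exchangeability, $I$ is the mutual information between $(U^j)_j$ and $s$. The permutation $s$ is a function of the independent variables $\ell^j+\tau\xi^j$. Data processing, the Gaussian channel bound and the Gaussian Poincaré inequality $\operatorname{Var}(\ell)\le\mathbb E\|\nabla\ell\|^2$ give

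$$I\le\frac{\lambda\operatorname{Var}(\ell)}{2\tau^2}\le\frac{2\lambda\sigma^2J(\sigma^2)}{\tau^2}.$$

We use the entropy inequality $\mathbb E_Q(h)\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P(e^h)$ [8, Ch. 4], with $h$ equal to $-\nu$ times the log-progress. It yields

$$\nu G(\sigma)\ge-\ln Z(\sigma^2/\mu_w)-I.$$

Since $\nu+2<d$, the identity $\Delta\|x\|^{-\nu}=-\nu^2\|x\|^{-\nu-2}$ holds in the sense of distributions. By the heat equation and the positive correlation of two decreasing functions of $r_t$,

$$Z'(t)=-\frac{\nu^2}2\mathbb E(r_t^{-\nu-2})\le-\frac{\nu^2}2Z(t)J(t),\qquad Z(0+)=1.$$

Next, $J(t)\ge J(\sigma^2)/k_d$ for $t\le\sigma^2$. For $d\ge4$ this holds because $\|x\|^{-2}$ is superharmonic. For $d=3$, the Poisson mixture representation of the noncentral chi-square law gives $tJ(t)=\mathbb E(1/(1+2n))$, where $n$ is Poisson with mean $1/(2t)$. Jensen's inequality and $\mathbb E(1/(1+n))\le2t$ then give

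$$\frac1{1+t}\le J(t)\le\min\Big(2,\frac1t\Big)\le\frac3{1+t},$$

which implies the assertion.

Combining these estimates,

$$\nu G(\sigma)\ge\frac{\nu^2}2\int_0^{\sigma^2/\mu_w}J(t)\,dt-I\ge\sigma^2J(\sigma^2)\Big(\frac{\nu^2}{2k_d\max(1,\mu_w)}-\frac{2\lambda}{\tau^2}\Big).$$

This is positive under (21). □

## 5 Comparison with Experimental Results

The simulations in [12, Sect. 5.1] use $d=10$, $\lambda=10$, $\mu=5$ and logarithmic weights. Normalized to sum to one, these weights have $\mu_w\approx3.167$, $c_w\approx1.115$ and $q_w\approx0.695$. The limit (2) suggests the common threshold $14.1$, whereas (18) gives

$$\sigma_\varepsilon^*\approx17.7\quad\text{(log-normal)},\qquad \sigma_\varepsilon^*\approx8.4\quad\text{(first-order)}.$$

This agrees with the observation in [12] that at $\sigma_\varepsilon=8$ the window has nearly closed in the first-order model and is still wide in the log-normal model.

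For these parameters, Theorem 2(a) proves that a window exists below the two values. Proposition 2 proves that the log-normal window is empty for $\sigma_\varepsilon\ge28.2$, which covers the divergence observed at $\sigma_\varepsilon=64$ and $256$. We have not computed the constant in Theorem 2(b), so we do not claim that this part applies to $d=10$.

## 6 Conclusion

Theorem 1 replaces the conditional limit of [12] by an unconditional finite-dimensional estimate, uniform over step-sizes, noise strengths and exponentially large populations. The two noise models differ by the term $2vq_w$, and Theorem 2 turns this difference into two exact critical noise strengths. In the range of that theorem, a convergence window does not exist for every noise strength. For log-normal noise and standard weights, it exists for every noise strength exactly when $d\le2$.

Two questions about small dimensions remain open. We do not know whether the log-normal threshold in (18) is exact for all $d\ge3$ and all standard weights. We also have no counterpart of Proposition 2 for the first-order model when $d<C\ln\lambda$.
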